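# Production Scheduling for Mill-Limited Open Pit Mines: The Exact Worst-Case Gap Under Free Waste Removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider open pit production scheduling with partial integrality in the mill-limited case: there are $m$ processing plants of constant capacity, waste removal is free and unlimited, and there are no other side constraints. For $T$ periods and a discount factor $\delta<1$, we prove that the worst-case ratio between the linear programming bound and the optimal value is exactly

$$\rho=\max\left\{\frac{(1-\delta^m)(1-\delta^T)}{1-\delta}+\delta^m,\ \frac{(1-\delta^m)(1-\delta^T)}{(1-\delta)(1-\delta^{m+T-1})}\right\}.$$

A polynomial-time rounding heuristic achieves this ratio. We then give two lower bounds for the same model. First, the extraction and production cuts of Rivera Letelier et al. (2020), which nearly close the gap on real mines, leave the worst-case ratio unchanged, even on a single phase with $m+1$ benches. Second, assuming that 3SAT cannot be solved in time $O(2^{n^{1-\gamma}})$ for any $\gamma>0$, no deterministic polynomial-time bound or heuristic has a better ratio on general precedence relations. This holds for every fixed $m$, $T$, and rational $\delta$.

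**Keywords:** open pit mining • production scheduling • cutting planes • integrality gap • hardness of approximation

## 1. Introduction

A strategic mine plan must decide how to use its processing plants. Low-grade ore that lies above richer ore can be processed, which delays everything beneath it, or sent to the waste dump, which forfeits its value. This is the cutoff grade trade-off of Lane (1964). It is present even when extraction itself is unconstrained.

Linear programming (LP) relaxations can evade this trade-off by extracting a fraction of every bench at once. To counter this, Rivera Letelier et al. (2020) introduce two families of *production cuts*, the variable-right-hand-side (VRHS) cuts and the hourglass cuts. On their base bench-phase instances, these cuts, together with extraction cuts, reduce the mean excess of the LP bound over the best-known solution from 9.17% to 0.82%. Four of their ten mines have no mining capacity constraint. On those four, the whole improvement comes from the production cuts.

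In this article, we ask how much of this improvement can be guaranteed, by these cuts or by any other efficient method. We study the model that isolates the difficulty the production cuts address: the plants have constant capacities, and waste removal is free and unlimited. For this model, one explicit number is the worst-case ratio of the plain LP relaxation and of the relaxation with all the cuts. Under a complexity hypothesis, it is also the best ratio of any polynomial-time method on general precedence relations. With 20 periods and a 10% discount rate, this number is 1.76 for one plant and 2.45 for two.

## 2. Formulating the Mill-Limited Problem

### 2.1. Definitions and Notation

We follow the notation of Rivera Letelier et al. (2020). The set of blocks $\mathcal B$ is partitioned into a set of clusters $\mathcal C$, which is partially ordered by the precedence relation $\prec$. Block $b$ has weight $q_b>0$.

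The destinations are a dump, numbered $0$, and plants $1,\dots,m$. Plant $d$ accepts $U^d>0$ tons per period. Sending $b$ to $d$ yields $p_{b,d}$, and we assume throughout that $p_{b,0}=0$.

Let $r>0$ be the discount rate and let $\delta=1/(1+r)$. We give period $t\in\{1,\dots,T\}$ the weight $\delta^{t-1}$. This rescales the usual objective and does not affect ratios.

Variable $x_{c,t}$ is the fraction of cluster $c$ extracted in period $t$, and $y_{b,d,t}\ge0$ is the fraction of block $b$ sent to $d$ in that period. Write $w_{c,t}=\sum_{t'\le t}x_{c,t'}$. The *mill-limited problem* is

$$\max\ \sum_{b,d,t}\delta^{t-1}p_{b,d}\,y_{b,d,t}\tag{1}$$

$$\text{s.t.}\quad x_{c,t}=\sum_{d=0}^m y_{b,d,t},\qquad w_{c,T}\le1\qquad\forall c\in\mathcal C,\ b\in c,\ t,\tag{2}$$

$$w_{c,t}\le w_{c',t}\qquad\forall c'\prec c,\ t,\tag{3}$$

$$\sum_b q_b\,y_{b,d,t}\le U^d\qquad\forall d\ge1,\ t,\tag{4}$$

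$$w_{c,t}>0\ \Rightarrow\ w_{c',t}=1\qquad\forall c'\prec c,\ t.\tag{5}$$

Condition (5) is *partial integrality*, so (1)–(5) is a special case of the problem that Rivera Letelier et al. call PCPSP-P. We call its feasible solutions *schedules*. We denote its optimal value by $z_{IP}$ and the optimal value of the relaxation (1)–(4) by $z_{LP}$.

### 2.2. The Ratio $\rho$

Let $A=1+\delta+\dots+\delta^{T-1}$, and define

$$\rho_1=(1-\delta^m)A+\delta^m,\qquad \rho_2=\frac{(1-\delta^m)A}{1-\delta^{m+T-1}},\qquad \rho=\max\{\rho_1,\rho_2\}.\tag{6}$$

For one plant, $\rho=1+\delta-\delta^T$. For any number of plants, $\rho$ tends to $1+\delta+\dots+\delta^m$ as $T\to\infty$.

## 3. Previous Work and Contributions of This Article

The formulation with clusters and destinations is due to Bienstock and Zuckerberg (2009). The evidence for its strength is mainly computational. The following works are closest to ours:

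- Chicoisne et al. (2012) round LP solutions along a topological order, with predefined destinations. Rivera Letelier et al. (2020) extend this heuristic to clusters and multiple destinations, and they introduce the production cuts. They measure the resulting gaps but do not bound them.
- Dey et al. (2018) give tight worst-case bounds for all cuts with prescribed supports, in terms of the sparsity pattern of the problem. We also treat a whole class of cuts at once by looking at the quantities they involve.
- Carrasco et al. (2022) give an approximation algorithm for resource-constrained project scheduling with a net present value objective. In that problem, a predecessor cannot be discarded to save its resources.

Our proofs borrow several ideas:

- The value of the remaining deposit, which we use as a potential function, is the central object of Lane (1964).
- The path splicing in Lemma 3 is that of Aggarwal et al. (1994) for graphs with the Monge property.
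- Layered orders that either allow parallel work or behave like a chain underlie the scheduling hardness results of Bansal and Khot (2009), Svensson (2011), and Bazzi and Norouzi-Fard (2015). Those results rest on variants of the Unique Games Conjecture or on related hypotheses. We build our layers from the densest subgraph instances of Manurangsi (2026), taken at several scales.

We make three contributions for the mill-limited problem. Theorem 1 shows that a schedule of value at least $z_{LP}/\rho$ can be found in polynomial time. Theorem 2 shows that $\rho$ is tight even after the cuts are added. Theorem 3 shows, conditionally, that $\rho$ is the approximation threshold. To our knowledge, neither the worst-case gap nor the approximation threshold was previously known, even for one plant.

## 4. A Rounding Heuristic

### 4.1. The Sweep Heuristic

Let $(x^*,y^*)$ be an optimal LP solution, and let $\bar y_{b,d}=\sum_t y^*_{b,d,t}$. Number the clusters $c_1,\dots,c_n$ in any order in which predecessors come first, and identify $c_i$ with the interval $[i-1,i]$. For $b\in c_i$ and $0\le s\le s'\le n$, let $\lambda_b(s,s')$ be the length of $[s,s']\cap[i-1,i]$.

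For each plant $d$ and each $L\in\{1,\dots,T\}$, define the continuous knapsack problem

$$F_d^L(s,s')=\max\Big\{\sum_b p_{b,d}u_b:\ 0\le u_b\le\bar y_{b,d}\lambda_b(s,s'),\ \sum_b q_bu_b\le LU^d\Big\}.\tag{7}$$

Write $f_d=F^1_d$, $f=\sum_{d\ge1} f_d$, and $H_L=\sum_{d\ge1}F_d^L(0,n)$.

Every sequence $0=s_0\le s_1\le\dots\le s_T\le n$ defines a schedule of value

$$\sum_t\delta^{t-1}f(s_{t-1},s_t).\tag{8}$$

In period $t$, this schedule extracts $[s_{t-1},s_t]$, sends each plant an optimal solution of (7) with $L=1$, and dumps the rest. The amounts dumped are nonnegative because $\sum_d\bar y_{b,d}\le1$. Condition (5) holds by the choice of numbering.

We restrict the positions $s_t$ to a small set. For each $d$ and $L$, take an optimal solution $u$ of $F_d^L(0,n)$ and let $h(s)=\sum_bq_bu_b\lambda_b(0,s)$. For $k=1,\dots,L-1$, the *breakpoint* $\chi^L_{d,k}$ is the least $s$ with $h(s)=k\,h(n)/L$. Since $h$ is continuous and nondecreasing, the breakpoints exist and lie in $[0,n)$.

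Set $\chi^L_{d,0}=0$ and $\chi^L_{d,L}=n$. The part of $u$ between two consecutive breakpoints weighs at most $U^d$, so

$$F_d^L(0,n)\le\sum_{k=1}^L f_d(\chi^L_{d,k-1},\chi^L_{d,k}).\tag{9}$$

**Algorithm 1** (The Sweep Heuristic)

1. Solve the LP relaxation and number the clusters as above.
2. Let $\Pi$ consist of $0$, $n$, and all breakpoints.
3. Maximize (8) over nondecreasing sequences in $\Pi$ by dynamic programming, and return the corresponding schedule.

Because $|\Pi|=O(mT^2)$, the running time is polynomial in the size of the formulation. Let $Z$ be the value of the returned schedule.

### 4.2. A Potential Function

We begin with an exchange property.

**Lemma 1.** *Each $f_d$ is nonnegative, vanishes on intervals of length zero, and does not decrease when its interval is enlarged. If $\alpha\le\alpha'\le\beta'\le\beta$, then*

$$f_d(\alpha,\beta')+f_d(\alpha',\beta)\ge f_d(\alpha,\beta)+f_d(\alpha',\beta').\tag{10}$$

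**Proof.** For $g\ge0$, let $\mu_g(s)$ be the sum of $q_b\bar y_{b,d}\lambda_b(0,s)$ over the blocks with $p_{b,d}>gq_b$. The greedy solution of (7) gives

$$f_d(s,s')=\int_0^\infty\min\{U^d,\ \mu_g(s')-\mu_g(s)\}\,dg.$$

Each integrand has the stated properties, because $\mu_g$ is nondecreasing and $\min\{U^d,\cdot\}$ is concave and nondecreasing. □

Next, we remove the limit of $T$ periods and instead pay a reward $\kappa\ge0$ in the period in which the sweep ends. Define $W$ on $\Pi$ by

$$W(n)=\kappa/\delta,\qquad W(s)=\max_{s'\in\Pi,\ s'>s}\{f(s,s')+\delta W(s')\}\quad(s<n),$$

and let $M=W(0)$. By Lemma 1, for $s,s'\in\Pi$ with $s\le s'$ and $s<n$,

$$0\le W(s)\le M,\qquad f(s,s')\le W(s)-\delta W(s').\tag{11}$$

The following lemma is the main step. It bounds what the plants could earn in $L$ periods if they all worked in parallel.

**Lemma 2.** *For every $\kappa\ge0$ and $L\in\{1,\dots,T\}$,*

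$$H_L\le M-\kappa+(L-1)(1-\delta^m)M.$$

**Proof.** For each $k\in\{1,\dots,L-1\}$, list the plants in the order of their breakpoints $\chi^L_{d,k}$, and split the list into groups of consecutive plants. The *span* of a group is the interval $[\alpha,\beta]$ from its first breakpoint to its last. Let $N$ be the number of spans over all $k$.

Sort the left ends of the spans as $\alpha_1\le\dots\le\alpha_N$. Separately, sort the right ends as $\beta_1\le\dots\le\beta_N$. Set $\alpha_0=0$ and $\beta_{N+1}=n$. We claim that, for every plant $d$,

$$F_d^L(0,n)\le\sum_{j=0}^N f_d(\alpha_j,\beta_{j+1}).\tag{12}$$

Let $[\alpha^{(k)},\beta^{(k)}]$ be the span of the group containing $d$ in the $k$th list, and set $\alpha^{(0)}=0$ and $\beta^{(L)}=n$. Consider the $L$ intervals $[\alpha^{(k-1)},\beta^{(k)}]$, together with the spans of all groups that do not contain $d$. The first $L$ intervals contain those in (9). Hence, the sum of $f_d$ over the family is at least $F_d^L(0,n)$. The left ends of the family are $\alpha_0,\dots,\alpha_N$, and its right ends are $\beta_1,\dots,\beta_{N+1}$.

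While one interval of the family lies in the interior of another, exchange their right ends. By (10), the sum of $f_d$ does not decrease. The sum of squared lengths strictly decreases, so the process stops. When it stops, the left and right ends are paired in sorted order. This proves (12).

The intervals in (12) do not depend on $d$. Adding over the plants and applying (11) gives

$$H_L\le M-\kappa+\sum_{\text{spans }[\alpha,\beta]}\big(W(\alpha)-\delta W(\beta)\big).\tag{13}$$

This holds for every choice of groups, so we may choose them at random. Fix $k$, and let $\chi_{(1)}\le\dots\le\chi_{(m)}$ be the breakpoints of the $k$th list. Split the list between positions $i$ and $i+1$ with probability $\delta^{m-i}$.

Position $i$ then ends a group with probability $\delta^{m-i}$, including when $i=m$. It starts a group with probability $\delta^{m-i+1}$ if $i\ge2$, and with probability $1$ if $i=1$. The expected coefficient of $W(\chi_{(i)})$ in (13) is therefore $0$ for $i\ge2$ and $1-\delta^m$ for $i=1$. By (11), each of the $L-1$ lists contributes at most $(1-\delta^m)M$ in expectation. □

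We now choose the reward so that the horizon is respected.

**Lemma 3.** *There exists $\kappa\ge0$ such that $Z\ge M-\delta^{T-1}\kappa$.*

**Proof.** A *path* with $k$ links is a sequence $0=s_0<\dots<s_k=n$ in $\Pi$. Its value is given by (8), with $t$ running from $1$ to $k$. Call a link $(s,s')$ *tight* if $f(s,s')=W(s)-\delta W(s')$. By (11) and telescoping, the value of a path is at most $M-\delta^{k-1}\kappa$, with equality exactly when all its links are tight. In that case, we call the path tight.

It suffices to find either a tight path with at most $T$ links for $\kappa=0$, or a tight path with exactly $T$ links for some $\kappa$.

If $Z_k$ is the best value of a path with $k$ links, then $M=\max_k\{Z_k+\delta^{k-1}\kappa\}$. Suppose that no $k\le T$ attains this maximum at $\kappa=0$. For large $\kappa$, it is attained by $k=1$. By continuity, for some $\kappa$ there are tight paths $(s_0,\dots,s_k)$ and $(s'_0,\dots,s'_{k'})$ with $k\le T<k'$.

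Let $j=T-k$, and let $i$ be the largest index in $\{0,\dots,k-1\}$ with $s_i\le s'_{i+j}$. Such an index exists because $s_0=0$. By the maximality of $i$, or because $s_k=n$,

$$s_i\le s'_{i+j}<s'_{i+j+1}\le s_{i+1}.$$

By (10) and the tightness of both paths,

$$f(s_i,s'_{i+j+1})+f(s'_{i+j},s_{i+1})\ge\big[W(s_i)-\delta W(s'_{i+j+1})\big]+\big[W(s'_{i+j})-\delta W(s_{i+1})\big].$$

By (11), both links on the left are tight. Thus, $(s'_0,\dots,s'_{i+j},s_{i+1},\dots,s_k)$ is a tight path with $j+k=T$ links. □

### 4.3. The Guarantee

**Theorem 1.** *For every mill-limited instance, Algorithm 1 returns a schedule of value $Z\ge z_{LP}/\rho$. In particular, $z_{LP}\le\rho\,z_{IP}$.*

**Proof.** The vector $u_b=\sum_{t\le L}y^*_{b,d,t}$ is feasible for $F_d^L(0,n)$. Hence, the undiscounted value of the first $L$ periods of the LP solution is at most $H_L$. Let $\omega_L=\delta^{L-1}-\delta^L$ for $L<T$, and let $\omega_T=\delta^{T-1}$. Summation by parts gives

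$$z_{LP}\le\sum_L\omega_LH_L,\qquad\sum_L\omega_L=1,\qquad\sum_LL\,\omega_L=A.$$

Take $\kappa$ from Lemma 3. By Lemma 2,

$$z_{LP}\le M-\kappa+(A-1)(1-\delta^m)M=\rho_1M-\kappa.\tag{14}$$

Scaling in (7) gives $H_L\le LH_1$, and (11) gives $0\le H_1=f(0,n)\le M-\kappa$. Thus, $\kappa\le M$ and

$$z_{LP}\le A(M-\kappa).\tag{15}$$

If $M=0$, there is nothing to prove. Otherwise, let $\xi=\kappa/M\in[0,1]$.

Case 1: $\xi\le\delta^m$. The affine inequality $\rho_1-\xi\le\rho(1-\delta^{T-1}\xi)$ holds at $\xi=0$ because $\rho\ge\rho_1$, and at $\xi=\delta^m$ because $\rho\ge\rho_2$. It therefore holds in between.

Case 2: $\xi\ge\delta^m$. The affine inequality $A(1-\xi)\le\rho(1-\delta^{T-1}\xi)$ holds at $\xi=\delta^m$ because $\rho\ge\rho_2$, and it clearly holds at $\xi=1$. It therefore holds in between.

Using (14) in the first case and (15) in the second, we obtain $z_{LP}\le\rho(M-\delta^{T-1}\kappa)\le\rho Z$. □

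The proof never uses the fact that the LP solution satisfies (3). The same guarantee therefore holds against the weaker bound that ignores precedences entirely.

## 5. Cutting Planes

We consider two classes of linear inequalities that are valid for all schedules:

- An *extraction inequality* involves only the $x$ variables.
- A *window inequality* is associated with a plant $d$ and periods $t_1\le t$. It involves only the quantities $w_{c,t}$, $c\in\mathcal C$, and $\sum_{s=t_1}^t y_{b,d,s}$, $b\in\mathcal B$.

The early start, diamond, clique, and lifted clique cuts of Rivera Letelier et al. (2020, Theorems 2–4) involve only the $x$ variables. Their VRHS cuts (Theorem 7) are window inequalities with $t_1=t$, and their hourglass cuts (Theorem 8) are window inequalities as well. Let $z_{cut}$ be the value of the LP relaxation after *every* extraction inequality and *every* window inequality has been added.

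### 5.1. A Simplified Case

We first describe the example informally, for one plant and a long horizon. An upper bench holds so much low-grade ore that it can pay $1-\delta$ per period indefinitely. Beneath it lies a very small pocket worth $\delta$. A schedule that feeds the plant for $t$ periods, dumps the rest of the bench, and takes the pocket earns about $(1-\delta^t)+\delta^{t-1}\delta=1$.

A fractional solution extracts almost all of both benches in the first period and collects almost all of the pocket. It then feeds the plant from the small fraction of the upper bench that remains, and it earns nearly $1+\delta$. A window inequality detects nothing wrong, because by the end of the window a true schedule could have done the same work.

### 5.2. Layered Instances

For the rest of the article, let $\kappa=0$ if $\rho=\rho_1$, and let $\kappa=\delta^m$ otherwise. Define

$$g_d=(1-\delta)\delta^{d-1},\qquad v=\delta^m-\kappa,\qquad V^+=A\sum_{d=1}^mg_d+v,\qquad V^-=1-\delta^{T-1}\kappa.$$

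Since $\sum_dg_d=1-\delta^m$, we have $V^+/V^-=\rho$.

Fix $\varepsilon\in(0,1/2]$. A *layered instance* has plants of unit capacity and single-block clusters, which are divided into layers $1,\dots,m+1$. A ton of layer $d\le m$ is worth $g_d$ at plant $d$. The blocks of layer $m+1$ have equal weights and values; together, they weigh $\varepsilon$ and are worth $v$ at plant 1. All other values are zero.

The next lemma bounds the value of a schedule that works through the layers essentially in order.

**Lemma 4.** *Consider a schedule of a layered instance, a number $\theta\ge0$, and indices $1=j_0\le j_1\le\dots\le j_T=m+1$. Suppose that the following hold in each period $t$:*

1. *At most $\theta$ tons are extracted from each layer $d\le m$ with $d\notin[j_{t-1},j_t]$.*
2. *If $j_t\le m$, then at most a fraction $\theta$ of layer $m+1$ is extracted.*

*Then, the value of the schedule is at most $V^-+\theta T$.*

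**Proof.** The material in conditions 1 and 2 is worth at most $\theta(\sum_dg_d+v)\le\theta$ per period. It remains to bound the value of the other material.

Let $\tau$ be the first period with $j_\tau=m+1$. In a period $t<\tau$, this material earns at most

$$\sum_{d=j_{t-1}}^{j_t}g_d=\delta^{j_{t-1}-1}-\delta^{j_t}.$$

Layers $1,\dots,m$ earn at most $\delta^{j_{\tau-1}-1}-\delta^m$ in period $\tau$, and after that period they fall under condition 1. Layer $m+1$ earns a discounted total of at most $\delta^{\tau-1}v$ from period $\tau$ on. The discounted sum telescopes:

$$\sum_{t<\tau}\delta^{t-1}\big(\delta^{j_{t-1}-1}-\delta^{j_t}\big)+\delta^{\tau-1}\big(\delta^{j_{\tau-1}-1}-\kappa\big)=1-\delta^{\tau-1}\kappa\le V^-.\qquad\square$$

### 5.3. The Gap After the Cuts

**Theorem 2.** *For all $m,T\ge1$, $r>0$, and $\varepsilon\in(0,1/2]$, there is a mill-limited instance consisting of a chain of $m+1$ blocks such that*

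$$z_{cut}\ge(1-\varepsilon)^2\rho\,z_{IP}>0.$$

*Consequently, over mill-limited instances with these $m$, $T$, and $r$ and with $z_{IP}>0$, both $z_{LP}/z_{IP}$ and $z_{cut}/z_{IP}$ have supremum $\rho$.*

**Proof.** Take the layered instance with one block $b_d$ in each layer, where $b_1\prec\dots\prec b_{m+1}$ and $q_{b_d}=T/\varepsilon$ for $d\le m$. Clearly, $z_{IP}>0$.

Given a schedule and $1\le t<T$, let $j_t$ be the least $d\le m$ such that $b_d$ is unfinished at the end of period $t$, or $m+1$ if there is none. By (5), Lemma 4 applies with $\theta=0$. Hence, $z_{IP}\le V^-$.

We now define a fractional solution. Give every block the cumulative extraction

$$\hat w_t=1-\varepsilon(T-t)/T\ \ge\ 1-\varepsilon\qquad(1\le t\le T).$$

For $d\le m$, at least one ton of $b_d$ is extracted in every period. Send $(1-\varepsilon)^2$ tons of it to plant $d$. In period 1, also send a fraction $1-\varepsilon$ of $b_{m+1}$ to plant 1. Dump all other extracted material. This solution satisfies (2)–(4), and its value is at least $(1-\varepsilon)^2V^+$.

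Its $x$ vector is a convex combination of the $x$ vectors of the $T$ schedules that extract and dump the whole mine in a single period. Thus, it satisfies every extraction inequality.

Fix a plant $d$ and periods $t_1\le t$, and consider the following schedule:

- In period 1, extract $b_1,\dots,b_{d-1}$.
- In each of the periods $1,\dots,t$, extract a fraction $1/t$ of $b_d$, and send $(1-\varepsilon)^2/\hat w_t\le1-\varepsilon$ tons of it to plant $d$.
- In period $t$, extract $b_{d+1},\dots,b_{m+1}$. If $d=t_1=1$, send a fraction $(1-\varepsilon)/\hat w_t\le1$ of $b_{m+1}$ to plant 1.
- Dump all other extracted material.

This schedule is feasible because $b_{m+1}$ weighs $\varepsilon$. Combine it, with weight $\hat w_t$, with the null schedule, with weight $1-\hat w_t$. The combination agrees with the fractional solution on every $w_{c,t}$ and every $\sum_{s=t_1}^ty_{b,d,s}$. The fractional solution therefore satisfies every window inequality associated with $(d,t_1,t)$.

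We conclude that $z_{cut}\ge(1-\varepsilon)^2V^+\ge(1-\varepsilon)^2\rho\,z_{IP}$. The last assertion follows from Theorem 1 by letting $\varepsilon\to0$. □

The example suggests an inequality outside both classes. Once a cluster has been started, its predecessors can supply nothing in later periods. Thus, with $w_{c,0}=0$,

$$\sum_{c'\prec c}\ \sum_{b\in c'}q_b\,y_{b,d,t}\le U^d(1-w_{c,t-1})\tag{16}$$

is valid. For $m=1$ and $c=\{b_2\}$, it bounds the objective of the example by

$$\sum_t\delta^{t-1}\big[(1-\delta)(1-w_{c,t-1})+\delta(w_{c,t}-w_{c,t-1})\big]=1-\delta^T(1-w_{c,T})\le V^-.$$

One might hope that enough additions of this kind would lower the worst-case ratio. The next section shows that, under a complexity hypothesis, no polynomially separable family does so on general precedence relations.

## 6. Polynomial-Time Methods

### 6.1. Two Tools

We use the following assumption, which Manurangsi (2026, Hypothesis 3) calls Almost-ETH. It is weaker than the Exponential Time Hypothesis.

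**Hypothesis 1.** *For every $\gamma>0$, no deterministic algorithm decides 3SAT on $\nu$ variables in time $O(2^{\nu^{1-\gamma}})$.*

By the theorem of Dinur (2007), there are constants $\varepsilon_0>0$ and $\Delta$ such that Hypothesis 1 implies the same time lower bound for the following *gap problem* (see Manurangsi 2026, Lemma 4 and Theorem 6). The input is a 3SAT formula with $\nu$ variables, each occurring in at most $\Delta$ clauses. In the *yes case*, the formula is satisfiable. In the *no case*, every assignment violates at least a fraction $\varepsilon_0$ of the clauses. The task is to distinguish the two cases.

**Proposition 1** (Manurangsi 2026, Section 3 and Theorem 7). *There is a rational constant $c_0\in(0,1]$ with the following property. Given an instance of the gap problem and an integer $\ell\in[\nu^{3/4}/c_0,\ \nu/2]$, let $k=\binom{\nu}{\ell}$. One can construct a graph on $2^\ell k$ vertices, in time polynomial in its size, such that:*

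- *in the yes case, the graph has a clique on $k$ vertices; and*
- *in the no case, any $k$ vertices span at most $2^{-c_0\ell^4/\nu^3}\binom k2$ edges.*

The second tool is a standard use of the pairwise independent hashing of Carter and Wegman (1979).

**Lemma 5.** *Let $\Omega$ be a finite nonempty set, let $\eta>0$ be rational, and let $R=\lceil\max\{|\Omega|,1/\eta\}\rceil$. One can efficiently list a family $\mathcal H(\Omega,\eta)$ of $O(R^2)$ subsets of $\Omega$, with repetitions allowed, with the following property. For each nonempty $S\subseteq\Omega$, a uniformly random member meets $S$ with probability at most $2\eta|S|$ and misses $S$ with probability at most $1/(\eta|S|)$.*

**Proof.** If $\eta\ge1$, take the single set $\Omega$. Otherwise, choose a prime $p\in[R,2R]$ and regard $\Omega$ as a subset of $\mathbb Z_p$. For each $(a,a')\in\mathbb Z_p^2$, list the set

$$\{z\in\Omega:\ (az+a')\bmod p<\lceil\eta p\rceil\}.$$

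The elements of $\Omega$ belong to a random member pairwise independently, each with a probability in $[\eta,2\eta]$. The two claims follow from the union bound and Chebyshev's inequality. □

### 6.2. The Construction

Fix $m$, $T$, a rational $r>0$, and a rational $\varepsilon\in(0,1/2]$. From an instance of the gap problem with $\nu$ sufficiently large, we build a layered instance. In the yes case, a true schedule will imitate the fractional solution of Theorem 2. In the no case, the layers will behave like a chain.

For $d=1,\dots,m$, let

$$\gamma_d=5^{d-m-1},\qquad\ell_d=\lceil\nu^{1-\gamma_d}\rceil,\qquad C_d=2^{\lfloor c_0\ell_d^4/(3\nu^3)\rfloor}.$$

Since $0<\gamma_d\le1/5$, Proposition 1 applies with $\ell=\ell_d$. Let $(\mathcal V_d,E_d)$ be the resulting graph, let $k_d=\binom{\nu}{\ell_d}$, and let $K_d=\binom{k_d}{2}$. We may assume that $|E_d|\ge K_d$, because otherwise we already know that we are in the no case. Define

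$$\sigma_d=\frac{\varepsilon K_d}{2T|E_d|}\quad(d\le m),\qquad\sigma_{m+1}=\varepsilon.$$

All of these numbers are at most $1/2$. Because $|\mathcal V_d|\le(2\nu)^{\ell_d}$, for $d\le m$ we have

$$\log(1/\sigma_d)=O(\nu^{1-\gamma_d}\log\nu),\qquad\log C_d=\Omega(\nu^{1-4\gamma_d}).\tag{17}$$

Each block of layer $d$ carries a *label* from a set $P_d$. The set $P_1$ has one element, and

$$P_{d+1}=\mathcal H\Big(P_d,\ \frac4{\sigma_d\sigma_{d+1}|P_d|}\Big)\times\mathcal H\Big(\mathcal V_d,\ \frac2{\sigma_{d+1}C_dk_d}\Big).$$

A label in $P_{d+1}$ is thus a pair $(X,Y)$ with $X\subseteq P_d$ and $Y\subseteq\mathcal V_d$. Repeated pairs count as distinct labels. The instance is defined as follows:

- Layer $d\le m$ has a block $(\pi,e)$ of weight $2T/(K_d|P_d|)$ for each label $\pi\in P_d$ and each edge $e\in E_d$. A fraction $\sigma_d$ of this layer weighs exactly $\varepsilon$.
- Layer $m+1$ has one block for each label in $P_{m+1}$.
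- Block $(\pi,e)$ of layer $d$ immediately precedes each block of layer $d+1$ whose label $(X,Y)$ satisfies $\pi\in X$ and $e\cap Y\ne\emptyset$. The order $\prec$ is the transitive closure of these relations.

Since $C_dk_d\le|\mathcal V_d|$, Lemma 5 gives $|P_{d+1}|=O(|P_d|^2|\mathcal V_d|^2)$. As $m$ is fixed, the instance can be built in time $2^{O(\nu^{1-\gamma_1}\log\nu)}$.

**Lemma 6.** *In the yes case, $z_{IP}\ge(1-\varepsilon)V^+$ for all sufficiently large $\nu$.*

**Proof.** Let $Q_d\subseteq\mathcal V_d$ be a clique on $k_d$ vertices. Define the sets of *bad* labels by $B_1=\emptyset$ and

$$B_{d+1}=\{(X,Y)\in P_{d+1}:\ X\cap B_d\ne\emptyset\ \text{ or }\ Y\cap Q_d\ne\emptyset\}.$$

Let $\psi_d=|B_d|/|P_d|$. Lemma 5 gives

$$\psi_{d+1}\le\frac{8\psi_d}{\sigma_d\sigma_{d+1}}+\frac4{\sigma_{d+1}C_d},\qquad\text{and hence}\qquad\psi_{d+1}\le\sum_{i=1}^d\frac1{C_i}\prod_{j=i+1}^{m+1}\frac8{\sigma_j^2}.$$

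By (17) and $\gamma_{i+1}=5\gamma_i$, the logarithm of the $i$th product is $O(\nu^{1-5\gamma_i}\log\nu)$ if $i<m$ and $O(1)$ if $i=m$. In both cases, it is $o(\log C_i)$. Thus, all $\psi_d$ are at most $\varepsilon$ for large $\nu$.

Call a block *reserved* if its label is bad, or if it is a block $(\pi,e)$ of a layer $d\le m$ with $e\subseteq Q_d$. Every immediate successor of a reserved block has a bad label and is therefore reserved. It follows that the unreserved blocks form a pit (a set closed under predecessors). It also follows that a block whose label is not bad has only unreserved predecessors.

In period 1, extract all unreserved blocks. Send those of layer $m+1$ to plant 1, and dump the others. This earns at least $(1-\varepsilon)v$ and uses at most $\varepsilon$ of the capacity of plant 1.

In each layer $d\le m$, the blocks $(\pi,e)$ with $\pi\notin B_d$ and $e\subseteq Q_d$ are available from period 1 on. Together, they weigh $2T(1-\psi_d)\ge T$. In every period, extract $1-\varepsilon$ tons of them and send this material to plant $d$. The resulting schedule has value at least $(1-\varepsilon)V^+$. □

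**Lemma 7.** *In the no case, $z_{IP}\le V^-+\varepsilon T$ for all sufficiently large $\nu$.*

**Proof.** Any $k_d$ vertices of $\mathcal V_d$ induce a subgraph of edge density at most $C_d^{-3}$. By averaging over subsets, the same bound holds for larger vertex sets, and smaller sets can be enlarged to size $k_d$. A set of at most $C_dk_d$ vertices therefore spans at most

$$C_d^{-3}\,\frac{(C_dk_d)^2}2\le\frac{2K_d}{C_d}<\frac{\varepsilon K_d}{4T}=\frac{\sigma_d|E_d|}2\tag{18}$$

edges when $\nu$ is large.

We claim that, if $S$ contains at least a fraction $\sigma_d$ of the blocks of a layer $d\le m$, then at most a fraction $\sigma_{d+1}$ of layer $d+1$ has no predecessor in $S$.

Call $\pi\in P_d$ *heavy* if $(\pi,e)\in S$ for at least $\sigma_d|E_d|/2$ edges $e$. At least $\sigma_d|P_d|/2$ labels are heavy. Choose $(X,Y)\in P_{d+1}$ uniformly at random. By Lemma 5, $X$ contains no heavy label with probability at most $\sigma_{d+1}/2$.

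Suppose that $X$ contains a heavy label $\pi$. By (18), the edges $e$ with $(\pi,e)\in S$ cover more than $C_dk_d$ vertices. The set $Y$, which is independent of $X$, misses all of these vertices with probability at most $\sigma_{d+1}/2$. If it does not miss them, every block with label $(X,Y)$ has a predecessor in $S$. All labels of a layer carry the same number of blocks, so the claim follows.

Now consider any schedule. For $1\le t<T$, let $j_t$ be the least $d\le m$ such that at least a fraction $\sigma_d$ of the blocks of layer $d$ are unfinished at the end of period $t$. If there is no such $d$, let $j_t=m+1$. With $j_0=1$ and $j_T=m+1$, this sequence is nondecreasing.

If $d<j_{t-1}$, then less than $\varepsilon$ tons of layer $d$ remain at the start of period $t$.

If $j_t\le m$, then the claim and (5) show that at most a fraction $\sigma_{j_t+1}$ of the blocks of layer $j_t+1$ have been started by the end of period $t$. Since $1-\sigma_d\ge\sigma_d$ for every $d$, the argument can be repeated for each later layer. Hence, at most $\varepsilon$ tons have been extracted from each layer $d$ with $j_t<d\le m$, and at most a fraction $\varepsilon$ has been extracted from layer $m+1$.

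Lemma 4 now applies with $\theta=\varepsilon$. □

### 6.3. The Approximation Threshold

**Theorem 3.** *Assume Hypothesis 1. Fix $m$, $T$, a rational $r>0$, and a rational $\rho'$ with $1\le\rho'<\rho$. No deterministic polynomial-time algorithm does either of the following on all mill-limited instances with these parameters and general precedence relations:*

1. *compute a number $z$ with $z_{IP}\le z\le\rho'z_{IP}$;*
2. *compute a schedule of value at least $z_{IP}/\rho'$.*

**Proof.** An algorithm for the second task gives one for the first, by multiplying the value of its schedule by $\rho'$. Suppose, then, that an algorithm for the first task exists.

Since $V^+/V^-=\rho$, we can fix $\varepsilon$ such that $(1-\varepsilon)V^+>\rho'(V^-+\varepsilon T)$. Run the algorithm on the instance of Section 6.2. By Lemmas 6 and 7, its output is at least $(1-\varepsilon)V^+$ in the yes case and strictly smaller in the no case. This solves the gap problem in time $2^{O(\nu^{1-\gamma_1}\log\nu)}=O(2^{\nu^{1-\gamma_1/2}})$, contradicting Hypothesis 1. □

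The first part of Theorem 3 covers every polynomially separable family of valid cuts and every extended formulation that can be built in polynomial time. It also covers branch-and-cut with a polynomial time limit.

## 7. Numerical Values and Scope

Table 1 evaluates (6) at a 10% discount rate. Both branches of the formula occur.

**Table 1.** The Worst-Case Ratio $\rho$ for $r=10\%$

| Plants | $T=5$ | $T=20$ | $T=50$ |
|---|---|---|---|
| $m=1$ | 1.288 | 1.760 | 1.901 |
| $m=2$ | 1.662* | 2.452 | 2.719 |
| $m=3$ | 2.130* | 3.080 | 3.464 |

*Note.* An asterisk indicates that $\rho_2>\rho_1$.

The lower bounds carry over to the general PCPSP-P, which contains the mill-limited problem. The matching upper bound does not. With a mining capacity, for example, a valuable block beneath more than $T$ periods of waste gives $z_{IP}=0<z_{LP}$.

Waste removal costs lead to an additive version of Theorem 1. Suppose that $p_{b,0}\le0$, and let $\Gamma=-\sum_bp_{b,0}$. Subtracting $p_{b,0}$ from all values of each block $b$ gives a mill-limited instance, and it raises the value of every solution by an amount in $[0,\Gamma]$. Hence, $z_{LP}\le\rho\,(z_{IP}+\Gamma)$.

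Our examples are extreme, and they do not conflict with the small gaps observed on real mines. Those of Theorem 2 have very large benches and a small, rich pocket. Those of Theorem 3 have precedence relations that are not derived from wall slopes or from a small number of phases. Under Hypothesis 1, any polynomial-time guarantee better than $\rho$ must therefore use a property of real deposits that formulation (1)–(5) does not require.
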